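# Minimax separation rates for nonlinear inverse problems: a phase-space formula

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines minimax separation rates for goodness-of-fit testing in a class of nonlinear inverse problems with random observations. The null hypothesis may be composite and the design density unknown. The class consists of problems whose linearisation is a first-order differential operator followed by smoothing. Upper and lower bounds are given by the same phase-space integral, taken over a slightly larger and a slightly smaller domain. The integrand is built from the iterated Lie brackets of the vector fields in the first-order operator.

For the Darcy problem in dimension $d$ with $H^\alpha$ conductivities, the rate is $N^{-2\alpha/(4\alpha+\nu)}$, with an explicit logarithmic factor in certain cases. One experiment gives $\nu=d+7$. Two, three, and four or more generic experiments give $\nu=d+5$, $d+9/2$, and $d+4$ respectively, unless the gradients of the potentials span $\mathbb R^d$ everywhere, in which case $\nu=d+4$. Non-generic pairs of experiments in the plane produce infinitely many further exponents.

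## 1 Introduction

Let $G$ be a known nonlinear map between function spaces. Suppose that a function $\theta$ on a domain $\mathcal X\subset\mathbb R^d$ is accessible only through the data
$$Y_i=[G(\theta)](X_i)+\varepsilon_i,\qquad i\in\{1,\dots,N\},\tag{1.1}$$
with random design points $X_i$ and Gaussian noise $\varepsilon_i$. A goodness-of-fit test decides whether $\theta$ belongs to a given class $H_0$. The minimax separation rate is the smallest order of distance from $H_0$ at which all smooth alternatives can be detected.

Kretschmann and Lie [KL26] bounded this rate from above by the convergence rate of Bayesian estimators, and pointed out that the rate itself is unknown. We determine it for a class of forward maps that contains the Darcy problem with any number of experiments.

The main obstacle is that such a problem has no single degree of ill-posedness. How strongly an oscillating perturbation is damped depends on its position, on its direction, and on the element of $H_0$ that is perturbed. The separation rate turns out to depend on the sub-Riemannian geometry that the null hypothesis induces on $\mathcal X$.

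### 1.1 Literature review

For direct observations of an $H^\alpha$ function, the $L^2$ separation rate is $N^{-2\alpha/(4\alpha+d)}$; see [IS03], and [GL02] for parametric null hypotheses in regression. For linear inverse problems with singular values $s_j$, the rate is governed by the partial sums of $s_j^{-4}$ [ISS12, LLM12, ILM14]. These results measure smoothness in the singular basis of the operator. Quadratic tests based on general linear regularisation schemes are studied in [MM13], and our test is of this type.

Estimation in nonlinear problems is treated in [NVW20, Nic23], and [KL26] converts such results into plug-in tests. For the Darcy problem with one positive source, the stability estimates in [NVW20, Nic23] lead at best to the separation $N^{-(\alpha-1)/(2\alpha+d+2)}$. Recent minimax results for this problem concern estimation from one source. Linear functionals are treated in [LCH26], which also describes a result of Reiß and Wang on the $L^2$ estimation rate near the constant conductivity.

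That the conductivity solves a transport equation was exploited in [Ric81]. The use of several solutions to obtain an elliptic system is developed in [Bal12, BU13]. We know of no earlier minimax separation rate for the Darcy problem, with one experiment or several.

Our analytic tools come from the theory of subelliptic operators [Hör67, Koh73]. The idea of counting eigenvalues by adapted cells is that of Fefferman and Phong [FP83]. The cells and their scaling maps are due to Nagel, Stein and Wainger [NSW85], with uniform versions in [TW03, Str11].

### 1.2 Contributions

1. We prove upper and lower bounds on the separation rate in terms of one explicit phase-space integral (Theorem 4.3). The null hypothesis may be any set that is bounded in every Sobolev norm and lies strictly inside the smoothness ball. Under a finite type condition the bounds lose only constants. Without it they lose an arbitrarily small power of $N$.
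2. We evaluate the integral for the Darcy problem with one experiment and any such null hypothesis (Theorem 5.2). For a simple null hypothesis, we evaluate it for any number of generic experiments (Theorem 5.4). Example 5.5 shows that the Lie brackets change the exponent.
3. We obtain the separation rates for the Schrödinger problem and for the covariate-to-parameter mappings of [KL26] (Corollary 5.6).

### 1.3 Structure

Section 2 introduces the Darcy problem. Section 3 gives general criteria for upper and lower bounds. Section 4 contains the main theorem, Section 5 its applications, and Section 6 a discussion of its limits. The geometric arguments are in Appendix A.

### 1.4 Notation

We write $\|\cdot\|$ for $L^2$ norms and operator norms, and $\|\cdot\|_{\mathrm{HS}}$ for the Hilbert–Schmidt norm. Negative Sobolev norms of compactly supported functions are taken on $\mathbb R^d$. Vector fields are identified with first-order differential operators.

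The constants in $\lesssim$ and $\asymp$ do not depend on $N$, on the design density, on the parameters $\theta,\vartheta$, on base points, or on the scales $k,K,\lambda$ introduced below. The symbols $O_P$ and $o_P$ are uniform in the same sense.

## 2 Motivating example

Fix smooth functions $f_*>0$ and $g_j,b_j$, $1\le j\le J$, on $\overline{\mathcal X}$. In the $j$th experiment, a medium with conductivity $f_\theta=f_*e^\theta$ carries the potential $u_{\theta,j}$ that solves
$$\nabla\cdot(f_\theta\nabla u_{\theta,j})=g_j\ \text{ in }\mathcal X,\qquad u_{\theta,j}=b_j\ \text{ on }\partial\mathcal X.\tag{2.1}$$
The forward map is $G(\theta)=(u_{\theta,j})_{j\le J}$. If $\vartheta\in H_0$ is perturbed by $h$, the change $w_j$ of the potential satisfies, to first order,
$$\nabla\cdot(f_\vartheta\nabla w_j)=-f_\vartheta F_jh-g_jh,\qquad F_j=\nabla u_{\vartheta,j}\cdot\nabla .$$

The following heuristic explains the result. Suppose that $h$ oscillates at frequency $K$ and that $\|F_jh\|\lesssim\lambda\|h\|$ for all $j$, where $\lambda\ge1$. Then $h$ is damped by the factor $\lambda K^{-2}$, so the perturbations that are hardest to detect vary slowly along all the flows.

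With one experiment, $h$ can be concentrated on a thin tube around a streamline, and $\lambda\asymp1$. With two experiments, slow variation along $F_1$ and $F_2$ also limits the variation along the bracket $[F_1,F_2]$. Oscillation at frequency $K$ in that direction costs $\lambda\gtrsim K^{1/2}$. The separation rate depends on how many independent perturbations exist for each $\lambda$, and this number is a volume in phase space.

## 3 Upper and lower rates

Let $\mathcal X$ be a bounded smooth domain, $V$ and $W$ Euclidean spaces, $S\subset L^2(\mathcal X,W)$, and $G:S\to L^2(\mathcal X,V)$. All variables $X_i,\varepsilon_i$ in (1.1) are independent. The noise is $\mathcal N(0,\sigma^2\mathrm{Id}_V)$ with known $\sigma>0$. The design has a Lebesgue density $p$ with $p_-\le p\le p_+$, where $p_\pm$ are fixed positive constants.

The null hypothesis $H_0\subset S$ is nonempty and bounded in $H^s(\mathcal X)$ for every $s$. It need not be finite-dimensional. Put
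$$H_1(\delta)=\Big\{\theta\in S:\inf_{\vartheta\in H_0}\|\theta-\vartheta\|\ge\delta\Big\},$$
$$\gamma_N(\Psi,\delta,p)=\sup_{\theta\in H_0}P^N_{\theta,p}(\Psi=1)+\sup_{\theta\in H_1(\delta)}P^N_{\theta,p}(\Psi=0).$$

**Definition 3.1.** A sequence $(r_N)$ is an *upper rate* if, whenever $\delta_N/r_N\to\infty$, there are tests $\Psi_N$ with $\sup_p\gamma_N(\Psi_N,\delta_N,p)\to0$. It is a *lower rate* if $\inf_p\inf_\Psi\gamma_N(\Psi,\delta_N,p)\to1$ whenever $\delta_N/r_N\to0$. A sequence with both properties is the *minimax separation rate*.

Thus upper rates are attained without knowledge of $p$, and lower rates hold even when $p$ is known.

**Assumption 3.2 (Regularity and stability).** The set $G(S)$ is bounded in $H^{s_0}$ for some $s_0>d/2$, and $G(H_0)$ is bounded in $H^s$ for every $s$. For some $\eta>0$,
$$\|\theta-\vartheta\|\lesssim\|G(\theta)-G(\vartheta)\|^\eta,\qquad\theta\in S,\ \vartheta\in H_0 .$$

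We deal with the unknown design by least squares on a fine partition. The argument is standard; compare [CDL13].

**Lemma 3.3.** *Let $s>d/2$ and $1/(2s)<a<1/d$. There are subspaces $\mathcal P_N\subset L^2(\mathcal X,V)$ of dimension $\lesssim N^{ad}$ whose orthogonal projections satisfy $\|g-\Pi_Ng\|\lesssim N^{-as}\|g\|_{H^s}$, and for which the event*
$$\Omega_N=\Big\{\tfrac12p_-\|g\|^2\le\tfrac1N\textstyle\sum_i|g(X_i)|^2\le2p_+\|g\|^2\ \text{ for all }g\in\mathcal P_N\Big\}$$
*has probability tending to one, uniformly in $p$.*

*On $\Omega_N$, the least squares estimator in $\mathcal P_N$ of a regression function $g$ has the form $\hat g=g+b+z$. Here $b$ does not depend on the noise, and $\|b\|=O_P(N^{-as}\|g\|_{H^s})$. Given the design, $z$ is centred Gaussian with a known covariance $\mathsf C$, where $\|\mathsf C\|\lesssim1/N$ and $\operatorname{tr}\mathsf C\lesssim N^{ad-1}$.*

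*Proof.* Let $\ell=N^{-a}$ and take the Voronoi partition of a maximal $\ell$-separated subset of $\mathcal X$. Each piece lies in a ball of radius $\ell$ and contains a ball of radius $\asymp\ell$. Let $\mathcal P_N$ consist of the piecewise polynomials of degree less than $s$. The approximation bound follows from the Bramble–Hilbert lemma, applied to a Sobolev extension of $g$ on the enclosing balls.

An orthonormal basis on one piece has supremum norms $\lesssim\ell^{-d/2}$. By Bernstein's inequality, an entry of its empirical Gram matrix deviates from its mean by a fixed amount with probability at most $2e^{-cN\ell^d}$. A union bound gives the claim on $\Omega_N$.

The noise-free fit minus $\Pi_Ng$ is the empirical projection of $g-\Pi_Ng$. Its squared empirical norm therefore has mean at most $p_+\|g-\Pi_Ng\|^2$, which gives the bound on $b$. Finally, $\mathsf C$ is $\sigma^2/N$ times the inverse empirical Gram operator on $\mathcal P_N$. ∎

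**Proposition 3.4 (Quadratic tests).** *Let Assumption 3.2 hold, let $\kappa\ge0$ and $\beta>0$, and let $r_N\gtrsim N^{-c}$ for some $c\in(0,1/2)$. Suppose that for all large $N$ and all $\vartheta\in H_0$ there is a finite-rank operator $Q$ on $L^2(\mathcal X,V)$ such that*
$$\|Q^*Q\|_{\mathrm{HS}}\lesssim Nr_N^2,\qquad\|Qg\|\lesssim\|g\|_{H^\kappa}\quad(g\in H^\kappa),\tag{3.1}$$
$$\|\theta-\vartheta\|\lesssim\|Q(G(\theta)-G(\vartheta))\|+\|\theta-\vartheta\|^{1+\beta}+r_N\quad(\theta\in S).\tag{3.2}$$
*Then $(r_N)$ is an upper rate.*

*Proof.* Let $\delta_N/r_N\to\infty$. Split the sample into two halves, and accept $H_0$ if the event of Lemma 3.3 fails for either half.

**Step 1: fitting the null.** Apply Lemma 3.3 to the first half, with a large $s$ and $a=1/s$, to obtain an estimator $\tilde g$. Choose $\hat\vartheta$ in a fixed countable subset of $H_0$ so that $\|G(\hat\vartheta)-\tilde g\|$ is within $1/N$ of its infimum over $H_0$. Put $w=G(\theta)-G(\hat\vartheta)$.

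If $\theta\in H_0$, then $\|w\|=O_P(N^{-(1-d/s)/2})$, and interpolation gives $\|w\|_{H^\kappa}\lesssim\|w\|^{1-\kappa/s}$. For $s$ large enough, therefore,
$$\|w\|_{H^\kappa}=o_P(N^{-c})\qquad\text{under }H_0.\tag{3.3}$$

**Step 2: the test.** Apply Lemma 3.3 to the second half with $s=s_0$. Put $\hat w=\hat g-G(\hat\vartheta)=w+b+z$, let $Q$ be the operator associated with $\hat\vartheta$, and set
$$U_N=\|Q\hat w\|^2-\operatorname{tr}(Q\mathsf CQ^*).$$
Reject $H_0$ if $U_N>r_N\delta_N$ or $\|\hat w\|>1/\log N$.

Since $\|Q\|^2\le\|Q^*Q\|_{\mathrm{HS}}$, we have $\|Qb\|=o_P(r_N)$. Write $y=Q(w+b)$ and condition on the first half and on the design. Then $U_N-\|y\|^2$ is the sum of the centred variables $2\langle y,Qz\rangle$ and $\|Qz\|^2-\operatorname{tr}(Q\mathsf CQ^*)$. By (3.1), their variances are $\lesssim r_N^2\|y\|^2$ and $\lesssim r_N^4$. Hence
$$\tfrac14\|Qw\|^2-O_P(r_N^2)\le U_N\le4\|Qw\|^2+O_P(r_N^2).\tag{3.4}$$
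Moreover, $\|\hat w-w\|=o_P(1/\log N)$.

**Step 3: the errors.** By (3.1), (3.3) and (3.4), the type 1 error tends to zero. Now let $\theta\in H_1(\delta_N)$. On the event $\|w\|>2/\log N$, the test rejects except with probability $o(1)$. On its complement, Assumption 3.2 shows that $\|\theta-\hat\vartheta\|=o(1)$. Since $\|\theta-\hat\vartheta\|\ge\delta_N$, the last two terms in (3.2) can be absorbed, and $\|Qw\|\gtrsim\delta_N$. By (3.4), the test again rejects except with probability $o(1)$. ∎

**Proposition 3.5 (Gaussian alternatives).** *Let Assumption 3.2 hold, let $D\Subset\mathcal X$ be open, let $\alpha,c>0$, and let $r_N\to0$. Suppose that for all large $N$ there are $\vartheta\in H_0$, a linear map $A:C_c^\infty(D,W)\to L^2(\mathcal X,V)$, and a centred Gaussian variable $\zeta$ in a finite-dimensional subspace of $C_c^\infty(D,W)$, with the following properties.*

1. *$\mathbb E\|\zeta\|^2\asymp r_N^2$, $\ \mathbb E\|\zeta\|_{H^\alpha}^2\lesssim1$, and $\mathbb E\|\zeta\|_{H^{-1}}^2\lesssim r_N^{2+2c}$.*
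2. *$\|\operatorname{Cov}(A\zeta)\|_{\mathrm{HS}}\lesssim1/N$.*
3. *If $h\in C_c^\infty(D,W)$, $\|h\|_{H^\alpha}\le c$ and $\|h\|\le r_N$, then $\vartheta+h\in S$ and, uniformly in $h$, $\|G(\vartheta+h)-G(\vartheta)-Ah\|=o(N^{-1/2})$.*

*Then $(r_N)$ is a lower rate.*

*Proof.* Let $\delta_N/r_N\to0$. Fix $\epsilon\in(0,1)$ and put $h=\epsilon\zeta$. Call $h$ *good* if
$$\epsilon^2r_N\le\|h\|\le r_N,\qquad\|h\|_{H^\alpha}\le c,\qquad\|h\|_{H^{-1}}\le r_N^{1+c}.$$
Diagonalising the covariance of $\zeta$ gives $\mathbb E\exp(-\|\zeta\|^2/(t\,\mathbb E\|\zeta\|^2))\le(t/2)^{1/2}$ for $t>0$. This bound and Markov's inequality show that $h$ is good with probability $1-O(\epsilon)$.

For large $N$, every good $h$ satisfies $\vartheta+h\in H_1(\delta_N)$. Otherwise there is $\vartheta'\in H_0$ with $\|h-(\vartheta'-\vartheta)\|\le\|h\|/2$. Interpolation between $L^2$ and $H^s$ then gives
$$\epsilon^4r_N^2\le\|h\|^2\le2\langle h,\vartheta'-\vartheta\rangle\lesssim\|h\|_{H^{-1}}\|\vartheta'-\vartheta\|_{H^1}\lesssim r_N^{2+c-1/s},$$
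which is impossible for large $s$ and $N$.

Take $\Pi_N$ from Lemma 3.3 with $s=s_0$. Let $\tilde P_h$ be the law of the data with regression function $G(\vartheta)+\Pi_NAh$. For good $h$ and $w=G(\vartheta+h)-G(\vartheta)$,
$$\|w-\Pi_NAh\|\le\|w-\Pi_Nw\|+\|w-Ah\|=o(N^{-1/2}).$$
By Pinsker's inequality, $\tilde P_h$ is within $o(1)$ of $P^N_{\vartheta+h,p}$ in total variation.

Under the mixture $\mathbb E\tilde P_h$, and given the design, the responses are Gaussian. They have the same mean as under $\vartheta$, and covariance $\sigma^2(\mathrm{Id}+\mathsf B)$ with $\mathsf B\ge0$. On $\Omega_N$,
$$\|\mathsf B\|_{\mathrm{HS}}\le2p_+N\sigma^{-2}\|\operatorname{Cov}(Ah)\|_{\mathrm{HS}}\lesssim\epsilon^2 .$$
The conditional Kullback–Leibler divergence from the law under $\vartheta$ is $\frac12\operatorname{tr}(\mathsf B-\log(\mathrm{Id}+\mathsf B))\le\frac14\|\mathsf B\|_{\mathrm{HS}}^2$. Combining these estimates, every test has $\gamma_N(\Psi,\delta_N,p)\ge1-O(\epsilon)-o(1)$. Let $N\to\infty$ and then $\epsilon\to0$. ∎

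## 4 Nonlinear inverse problems with first-order structure

Fix a nonempty open set $D\Subset\mathcal X$, a smoothness index $\alpha\ge1$, and $M>0$. Let
$$S=\{\theta\in H^\alpha(\mathbb R^d,W):\operatorname{supp}\theta\subseteq\overline D,\ \|\theta\|_{H^\alpha}\le M\},\qquad\sup_{\vartheta\in H_0}\|\vartheta\|_{H^\alpha}<M.\tag{4.1}$$
Fix also an open set $D_+$ with $D\Subset D_+\Subset\mathcal X$, and integers $\kappa,J\ge0$, where $J=0$ if $\kappa=0$.

**Assumption 4.1 (First-order structure).** For every $\vartheta\in H_0$ there are real vector fields $F=(F_1,\dots,F_J)$, an operator
$$Th=a_0h+\sum_{j=1}^Ja_jF_jh$$
with matrix-valued coefficients $a_j$, a differential operator $L$ of order at most $\kappa$, and a linear map $A$ from the span of $S$ to $L^2(\mathcal X,V)$. The coefficients of $F$, $T$ and $L$ are supported in a fixed compact subset of $\mathcal X$ and are bounded in $C^\infty$ uniformly in $\vartheta$. Moreover:

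- (i) $\|h\|+\|Fh\|\lesssim\|Th\|$ for $h\in C_c^\infty(D_+,W)$.
- (ii) $\|Ah\|\lesssim\|Th\|_{H^{-\kappa}}$ for $h\in C_c^\infty(D,W)$.
- (iii) There are fixed $\beta_1>0$ and $\beta_2>(4\kappa+d)/(4\alpha)$ such that, for $\vartheta+h\in S$ and $w=G(\vartheta+h)-G(\vartheta)$,
$$\|Lw-Th\|\lesssim\|h\|^{1+\beta_1},\qquad\|w-Ah\|\lesssim\|h\|^{1+\beta_2}.$$

In applications, $A=L^{-1}T$ is the derivative of $G$ at $\vartheta$. Note that $\kappa$ is the order of $L$, which differs in general from the smoothing index denoted by $\kappa$ in [KL26].

For a word $\mathbf j=(j_1,\dots,j_l)$ of length $|\mathbf j|=l\ge1$, let $F_{\mathbf j}=[F_{j_1},[F_{j_2},\dots,F_{j_l}]]$.

**Definition 4.2.** The fields have *finite type $m$* if on $D_+$ every bracket of length $m+1$ is a linear combination of the brackets of length at most $m$, with coefficients bounded in $C^\infty(\overline{D_+})$ uniformly in $\vartheta$.

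This holds with $m=1$ if $J\le1$, or more generally if the fields commute. For a simple null hypothesis it also holds under Hörmander's condition that the brackets span $\mathbb R^d$ at every point of $\overline{D_+}$.

For $m\in\mathbb N$ and a nonempty open set $U\subseteq D_+$, define
$$\Lambda_\vartheta(x,\xi)=1\vee\max_{|\mathbf j|\le m}|\xi\cdot F_{\mathbf j}(x)|^{1/|\mathbf j|},\qquad I_{\vartheta,U}(K)=\int_U\int_{|\xi|\le K}\frac{|\xi|^{4\kappa}}{\Lambda_\vartheta(x,\xi)^4}\,d\xi\,dx,$$
and $I_U=\sup_{\vartheta\in H_0}I_{\vartheta,U}$. For $t\ge1$ we have $\Lambda_\vartheta(x,\xi)\le\Lambda_\vartheta(x,t\xi)\le t\Lambda_\vartheta(x,\xi)$, and $\Lambda_\vartheta=1$ if $\kappa=0$. Hence both $I=I_{\vartheta,U}$ and $I=I_U$ satisfy
$$t^dI(K)\le I(tK)\le t^{4\kappa+d}I(K).\tag{4.2}$$
We may therefore define $K_N(U)$ and $\rho_N(U)$ by
$$K_N(U)^{4\alpha}\,I_U(K_N(U))=N^2,\qquad\rho_N(U)=K_N(U)^{-\alpha}.\tag{4.3}$$
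By (4.2),
$$N^{-2\alpha/(4\alpha+d)}\lesssim\rho_N(U)\lesssim N^{-2\alpha/(4\alpha+4\kappa+d)}.\tag{4.4}$$

**Theorem 4.3 (Phase-space formula).** *Let (4.1) and Assumptions 3.2 and 4.1 hold, and let $D_-\Subset D$ be nonempty and open.*

1. *If the fields have finite type $m$, then $\rho_N(D_+)$ is an upper rate and $\rho_N(D_-)$ is a lower rate. In particular, if $I_{D_-}\asymp I_{D_+}$, then $\rho_N(D)$ is the minimax separation rate.*
2. *For arbitrary fields and every $m\in\mathbb N$, the sequence $N^{1/m}\rho_N(D_+)$ is an upper rate and $N^{-1/m}\rho_N(D_-)$ is a lower rate.*

The condition $I_{D_-}\asymp I_{D_+}$ says that the fields do not degenerate more strongly near $\partial D$ than inside $D$.

To prove both parts together, put $\lambda_0(k)=1$ in the first case and $\lambda_0(k)=k^{1/(m+1)}$ in the second. The proof rests on the next two propositions, which are proved in Sections A.3 and A.4.

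**Proposition 4.4 (Approximate inverse).** *For all $\vartheta\in H_0$ and $K\ge1$ there is a finite-rank operator $R$ with smooth kernel and $\|R\|\lesssim1$ such that*
$$\|h\|\lesssim\|RTh\|+K^{-\alpha}\|h\|_{H^\alpha}$$
*for all $h\in H^\alpha$ supported in $\overline D$. The operator $Q=RL$ satisfies $\|Q^*Q\|_{\mathrm{HS}}^2\lesssim\lambda_0(K)^4I_{D_+}(K)$.*

**Proposition 4.5 (Least favourable prior).** *For all $\vartheta\in H_0$ and $K\ge1$ there is a centred Gaussian variable $\zeta_K$ in a finite-dimensional subspace of $C_c^\infty(D,W)$ such that*
$$\mathbb E\|\zeta_K\|^2\asymp1,\qquad\mathbb E\|\zeta_K\|_{H^\alpha}^2\lesssim K^{2\alpha},\qquad\mathbb E\|\zeta_K\|_{H^{-1}}^2\lesssim K^{-2},$$
$$\|\operatorname{Cov}(A\zeta_K)\|_{\mathrm{HS}}^2\lesssim\lambda_0(K)^4/I_{\vartheta,D_-}(K).$$

*Proof of Theorem 4.3.* Let $K=K_N(D_+)$ and $r_N=\lambda_0(K)K^{-\alpha}$. By (4.3), the operator $Q$ of Proposition 4.4 satisfies (3.1). Assumption 4.1(iii) gives $\|RTh\|\le\|Qw\|+C\|h\|^{1+\beta_1}$, and (3.2) follows. By (4.4) and Proposition 3.4, $(r_N)$ is an upper rate.

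Next let $K=K_N(D_-)$ and $r_N=K^{-\alpha}/\lambda_0(K)$. Choose $\vartheta$ with $I_{\vartheta,D_-}(K)\ge\frac12I_{D_-}(K)$, and put $\zeta=r_N\zeta_K$. The first two conditions of Proposition 3.5 follow from Proposition 4.5, from (4.3), and from $K^{-1}\le r_N^{1/(\alpha+1)}$. The third follows from (4.1) and Assumption 4.1(iii), since $\rho_N(D_-)^{1+\beta_2}=o(N^{-1/2})$ by (4.4). Thus $(r_N)$ is a lower rate.

In both arguments $\lambda_0(K)\le N^{1/m}$ for large $N$, which gives the second statement. ∎

## 5 Inverse problems governed by differential equations

If $I_U(K)\asymp K^\nu(\log K)^\ell$ for large $K$, then $\rho_N(U)$ is of the order
$$\rho_N^{\nu,\ell}=\bigg(\frac{(\log N)^{\ell/2}}{N}\bigg)^{2\alpha/(4\alpha+\nu)}.$$

### 5.1 The Darcy problem

Consider (2.1) and (4.1) with $d\ge2$ and $\alpha>1+3d/4$. We assume the identifiability condition
$$\inf_{\vartheta\in H_0}\ \min_{\overline D}\ \max\{g_1,|\nabla u_{\vartheta,1}|\}>0,\tag{5.1}$$
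which goes back to [Ric81]. It holds for every $H_0$ if $g_1>0$ on $\overline D$.

**Proposition 5.1.** *For every sufficiently small neighbourhood $D_+$ of $\overline D$, Assumptions 3.2 and 4.1 hold with $\kappa=2$ and with $F_j=\nabla u_{\vartheta,j}$ on $D_+$.*

*Proof.* **Regularity.** Write (2.1) as $\Delta u=g/f-\nabla\log f\cdot\nabla u$. Since $\alpha-1>d/2$, multiplication by $\nabla\log f$ is bounded on $H^t$ for $0\le t\le\alpha-1$. The energy estimate and repeated use of elliptic regularity for $\Delta$ show that $G(S)$ is bounded in $H^{\alpha+1}$. In the same way, $G(H_0)$ is bounded in every $H^s$.

**The operators.** Let
$$L=\nabla\cdot(f_\vartheta\nabla\,\cdot\,),\qquad(Th)_j=-\nabla\cdot(f_\vartheta h\nabla u_{\vartheta,j})=-f_\vartheta F_jh-g_jh,$$
and let $A=L^{-1}T$, with the Dirichlet inverse. To meet the support requirement, we multiply the coefficients of $F,T,L$ by a cut-off $\chi_0\in C_c^\infty(\mathcal X)$ that equals one near $\overline{D_+}$. This changes none of the identities below, and $L^{-1}$ keeps its meaning. For $v$ supported in $\overline D$, the identity $\langle L^{-1}v,\phi\rangle=\langle v,\chi_0L^{-1}\phi\rangle$ gives
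$$\|L^{-1}v\|\lesssim\|v\|_{H^{-2}}.\tag{5.2}$$
This proves (ii).

**Coercivity.** We use a weighted identity as in [IK94, Nic23]. For $u=u_{\vartheta,1}$ and $h\in C_c^\infty(D_+)$, integration by parts gives
$$-\int(Th)_1\,h\,e^{-tu}=\frac12\int h^2\big(g_1+tf_\vartheta|\nabla u|^2\big)e^{-tu}.$$
By equicontinuity, (5.1) persists on $D_+$. The bracket is therefore uniformly positive for a large fixed $t$. Thus $\|h\|\lesssim\|Th\|$, and (i) follows from the formula for $T$.

**Stability.** Let $\theta=\vartheta+h\in S$. Subtracting the equations for $\theta$ and $\vartheta$ gives $\nabla\cdot(f_\theta\nabla w)=T(e^h-1)$. The energy estimate yields $\|w\|_{H^1}\lesssim\|h\|$. Coercivity and interpolation yield
$$\|h\|\lesssim\|e^h-1\|\lesssim\|w\|_{H^2}\lesssim\|w\|^{(\alpha-1)/(\alpha+1)}.$$
Hence Assumption 3.2 holds.

**Remainders.** We have $Lw_j=(Th)_j-\nabla\cdot\mathsf r_j$, where
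$$\mathsf r_j=f_\vartheta(e^h-1-h)\nabla u_{\vartheta,j}+f_\vartheta(e^h-1)\nabla w_j .$$
Interpolation gives $\|h\|_{C^1}+\|w\|_{C^2}\lesssim\|h\|^{\beta_1}$ for some $\beta_1>0$. Therefore
$$\|\nabla\cdot\mathsf r_j\|\lesssim\|h\|_{C^1}(\|h\|+\|w\|_{H^1})+\|h\|\,\|w\|_{C^2}\lesssim\|h\|^{1+\beta_1}.$$
Let $q>d$ and $1/t=1/2+1/q$. Then $L^t$ embeds in $H^{-1}$, and $|\mathsf r_j|\lesssim|h|(|h|+|\nabla w_j|)$. By (5.2),
$$\|w-Ah\|\lesssim\max_j\|\mathsf r_j\|_{L^t}\lesssim\|h\|_{L^q}\|h\|\lesssim\|h\|^{1+\beta_2},\qquad\beta_2=1-\frac{d/2-d/q}{\alpha}.$$
For $q$ close to $d$, the inequality $\beta_2>(8+d)/(4\alpha)$ follows from $\alpha>1+3d/4$. ∎

By (4.2), the shell $K/2\le|\xi|\le K$ carries a fixed fraction of $I_{\vartheta,U}(K)$. In the Darcy problem, therefore,
$$I_{\vartheta,U}(K)\asymp K^{d+8}\int_{U\times\mathbb S^{d-1}}\Lambda_\vartheta(x,K\omega)^{-4}\,d\omega\,dx.\tag{5.3}$$

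### 5.2 One experiment

**Theorem 5.2.** *In the setting of Section 5.1, let $J=1$. For every null hypothesis, $\rho_N^{d+7,0}=N^{-2\alpha/(4\alpha+d+7)}$ is a lower rate and $\rho_N^{d+7,1}$ is an upper rate. Moreover:*

1. *If $\sup_{\vartheta\in H_0}\int_{D_+}|\nabla u_{\vartheta,1}|^{-1}<\infty$, then the minimax separation rate is $\rho_N^{d+7,0}$.*
2. *If, for some $\vartheta\in H_0$, the gradient $\nabla u_{\vartheta,1}$ vanishes on a piece of smooth hypersurface in $D$, then it is $\rho_N^{d+7,1}$.*

The first case includes every simple null hypothesis whose potential has only nondegenerate critical points. The second occurs on a spherical shell with $f_\vartheta=g_1=1$ and $b_1=0$, if $D$ meets the sphere on which the potential is minimal.

*Proof.* A single field has finite type $1$. For $y\in\mathbb R^d$,
$$\int_{\mathbb S^{d-1}}(1+K|\omega\cdot y|)^{-4}\,d\omega\asymp(1+K|y|)^{-1}.$$
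With $u=u_{\vartheta,1}$, formula (5.3) becomes
$$I_{\vartheta,U}(K)\asymp K^{d+7}\int_U\frac{dx}{K^{-1}+|\nabla u(x)|}.$$
The last integral is bounded below. It is bounded above in case 1. In case 2 it is $\gtrsim\log K$ for a suitable $U=D_-$, because $|\nabla u|$ is at most a constant times the distance to the hypersurface.

It remains to bound the integral by $C\log K$ in general. For this it suffices to show that $\{x\in D_+:|\nabla u(x)|\le t\}$ has volume $\lesssim t$. For small $t$, (5.1) and (2.1) give $\Delta u\ge c$ on this set. Cover $D_+$ by cubes of a small fixed side length. On each cube that meets the set, some $\partial_i^2u$ is at least $c/(2d)$ throughout. Every line in direction $i$ then meets the set, within that cube, in length $\lesssim t$. Now apply Theorem 4.3. ∎

### 5.3 Several experiments

Let $J\ge2$ and $H_0=\{\vartheta\}$, and write $u_j=u_{\vartheta,j}$. On $\mathcal X\times\mathbb S^{d-1}$ define
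$$\mathsf p(x,\omega)=(\omega\cdot\nabla u_j(x))_{j\le J},\qquad\mathsf q(x,\omega)=\omega\cdot[\nabla u_1,\nabla u_2](x).$$
Let $\mathcal Z_1$ and $\mathcal Z_2$ be the zero sets of $\mathsf p$ and of $(\mathsf p,\mathsf q)$ in $\overline D\times\mathbb S^{d-1}$. The set $\mathcal Z_1$ is empty exactly when the gradients span $\mathbb R^d$ everywhere on $\overline D$. In particular, it is nonempty if $J<d$.

**Definition 5.3.** The experiments are *regular* if:

- (a) the gradients satisfy Hörmander's condition on $\overline D$;
- (b) $\mathsf p$ is a submersion at the points of $\mathcal Z_1$, and $(\mathsf p,\mathsf q)$ at the points of $\mathcal Z_2$;
- (c) each of $\mathcal Z_1,\mathcal Z_2$ is either empty or contains a point with $x\in D$.

**Theorem 5.4.** *For fixed $\vartheta$, $f_*$ and boundary values, the sources $(g_1,\dots,g_J)$ that give regular experiments form an open dense subset of $C^\infty(\overline{\mathcal X})^J$. For regular experiments in the setting of Section 5.1, the minimax separation rate is $\rho_N^{\nu,\ell}$, with the following values.*

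| Experiments | $\nu$ | $\ell$ |
|---|---|---|
| $J=2$, $\mathcal Z_2\ne\emptyset$ | $d+5$ | $1$ |
| $J=2$, $\mathcal Z_1\ne\emptyset$, $\mathcal Z_2=\emptyset$ | $d+5$ | $0$ |
| $J=3$, $\mathcal Z_1\ne\emptyset$ | $d+9/2$ | $0$ |
| $J=4$, $\mathcal Z_1\ne\emptyset$ | $d+4$ | $1$ |
| $J\ge5$, or $\mathcal Z_1=\emptyset$ | $d+4$ | $0$ |

Thus five generic experiments attain the rate of an elliptic system in every dimension, even when $d>5$ and their gradients span $\mathbb R^d$ nowhere.

*Proof.* Openness and density are proved in Section A.5. Choose $D_+$ so close to $D$ that (a), (b), and the emptiness of any empty $\mathcal Z_i$ persist on $\overline{D_+}$. Choose $D_-$ to contain the points given by (c). By (a), the fields have finite type $m$ for some $m\ge2$. We have
$$1+K|\mathsf p|+(K|\mathsf q|)^{1/2}\lesssim\Lambda_\vartheta(x,K\omega)\lesssim K|\mathsf p|+K^{1/2}.\tag{5.4}$$
If $J=2$, the term $K^{1/2}$ can be replaced by $(K|\mathsf q|)^{1/2}+K^{1/3}$. For $1\le a\lesssim K^{1/2}$ and large $K$,
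$$\int_{\{y\in\mathbb R^J:\,|y|\le c\}}\frac{dy}{(a+K|y|)^4}\asymp\begin{cases}K^{-J}a^{J-4},&J\le3,\\K^{-4}\log K,&J=4,\\K^{-4},&J\ge5.\end{cases}\tag{5.5}$$

By (b), finitely many charts of the following three kinds cover $\overline{D_+}\times\mathbb S^{d-1}$. We compute the order of the integral in (5.3) on each.

- On charts where $|\mathsf p|$ is bounded below, the order is $K^{-4}$.
- On charts centred at a zero of $\mathsf p$ where $|\mathsf q|$ is bounded below, we use the components of $\mathsf p$ as coordinates. Then (5.5) applies with $a\asymp K^{1/2}$. The order is $K^{-3}$, $K^{-7/2}$, $K^{-4}\log K$ and $K^{-4}$ for $J=2$, $J=3$, $J=4$ and $J\ge5$ respectively.
- On charts centred at a zero of $(\mathsf p,\mathsf q)$, we use $\mathsf q$ as a further coordinate. For $J\ge3$ the order is unchanged, by (5.4), (5.5) and $\int_{-c}^c(1+K|\mathsf q|)^{-1/2}d\mathsf q\asymp K^{-1/2}$. For $J=2$ the order lies between those of $K^{-2}\int_{-c}^c(K^{2/3}+K|\mathsf q|)^{-1}d\mathsf q$ and $K^{-2}\int_{-c}^c(1+K|\mathsf q|)^{-1}d\mathsf q$. Both are $\asymp K^{-3}\log K$.

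By (c), a chart of the dominant kind lies in $D_-\times\mathbb S^{d-1}$. Hence $I_{D_-}(K)\asymp I_{D_+}(K)\asymp K^\nu(\log K)^\ell$, and Theorem 4.3 applies. ∎

**Example 5.5.** Let $f_*=1$, $H_0=\{0\}$ and $0\in D$. Any smooth functions $u_j$ are the potentials for the data $g_j=\Delta u_j$ and $b_j=u_j$. Take $J=2$ and $u_1=x_1$, so that (5.1) holds.

1. Let $d=3$ and $u_2=x_2+cx_1x_3$. For every $c$, both potentials are harmonic and their gradients are everywhere linearly independent. If $c=0$, the fields commute and the integral in (5.3) has order $K^{-2}$. The minimax separation rate is then $N^{-2\alpha/(4\alpha+9)}$. If $c\ne0$, the bracket is $c\,\partial_3$, and the experiments are regular with $\mathcal Z_2=\emptyset$. The rate is then $N^{-2\alpha/(4\alpha+8)}$.

2. Let $d=2$ and $u_2=x_1^nx_2$ with $n\in\mathbb N$. Assumption 4.1 remains valid with the fields $\partial_1$ and $x_1^n\partial_2$, which generate the same module as the gradients and have finite type $n+1$. Their nonzero brackets are multiples of $x_1^{n-i}\partial_2$ of length $i+1$, so
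$$\Lambda_0(x,\xi)\asymp1+|\xi_1|+|x_1|^n|\xi_2|+|\xi_2|^{1/(n+1)}.$$
For every $U\ni0$, the integral in (5.3) has the order of
$$K^{-1}\int_{-1}^1\big(K|x_1|^n+K^{1/(n+1)}\big)^{-3}dx_1\asymp K^{-1-4/(n+1)}.$$
The minimax separation rate is $N^{-2\alpha/(4\alpha+\nu)}$ with $\nu=9-4/(n+1)$.

### 5.4 Problems without vector fields

**Corollary 5.6.**

1. *Let $d\ge2$ and $\alpha>1+3d/4$, and let (4.1) hold. Let $G(\theta)=u_\theta$ solve $\frac12\Delta u_\theta=f_\theta u_\theta$ with smooth positive boundary values. Then the minimax separation rate is $N^{-2\alpha/(4\alpha+d+8)}$.*
2. *Let $G(\theta)=\widetilde G\circ\theta$, where $\widetilde G:W\to V$ is smooth and $|y-y'|\lesssim|\widetilde G(y)-\widetilde G(y')|$ on bounded sets. Let $S$ be the whole ball of radius $M$ in $H^\alpha(\mathcal X,W)$, where $\alpha\ge1$ and $\alpha>3d/4$, and let $\sup_{\vartheta\in H_0}\|\vartheta\|_{H^\alpha}<M$. Then the minimax separation rate is $N^{-2\alpha/(4\alpha+d)}$.*

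The second statement covers the two-compartment model with at least four observation times, for which the condition on $\widetilde G$ is [Lie24, Proposition 3.3]. The rate is that of the direct problem, whereas the bound in [KL26] is $N^{-\alpha/(2\alpha+d)}$.

*Proof.* For the first statement, take $J=0$, $\kappa=2$, $L=\frac12\Delta-f_\vartheta$, $Th=f_\vartheta u_\vartheta h$ and $A=L^{-1}T$. Comparison with the solution for a large constant potential shows that $u_\vartheta$ is uniformly positive, so $T$ is coercive. The identity $(\frac12\Delta-f_\theta)w=T(e^h-1)$ gives $\|w\|_{H^2}\asymp\|h\|$. Moreover, $|Lw-Th|\lesssim|h|(|h|+|w|)$ pointwise. Regularity, stability and the remainder bounds now follow as in Proposition 5.1, and $I_U(K)\asymp K^{d+8}$.

For the second statement, Assumption 3.2 holds with $s_0=\alpha$ and $\eta=1$. Put $K=N^{2/(4\alpha+d)}$ and $r_N=K^{-\alpha}$. Let $Q$ be the orthogonal projection onto piecewise polynomials on a partition of mesh $1/K$, as in Lemma 3.3. Then $\|Q^*Q\|_{\mathrm{HS}}\lesssim K^{d/2}=Nr_N^2$ and $\|h\|\lesssim\|w\|\lesssim\|Qw\|+r_N$. Hence Proposition 3.4 applies with $\kappa=0$.

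For the lower bound, fix $\vartheta\in H_0$ and a ball $D\Subset\mathcal X$. Let $A=T$ be multiplication by the Jacobian of $\widetilde G$ at $\vartheta$. The proof of Proposition 4.5 uses only the form of $T$ and Assumption 4.1(ii), so it applies with $J=\kappa=0$. If $\|h\|\le r_N$, then
$$\|w-Ah\|\lesssim\|h\|_{L^4}^2\lesssim\|h\|^{2-d/(2\alpha)}=o(N^{-1/2}),$$
because $\alpha>3d/4$. Proposition 3.5 with $\zeta=r_N\zeta_K$ completes the proof. ∎

## 6 Conclusion and outlook

For inverse problems with first-order structure, the integral $I_U$ takes the place that the sum of $s_j^{-4}$ has in the linear theory. In the Darcy problem it gives the separation rate and shows how much each additional experiment gains.

The results have several limits. The two bounds in Theorem 4.3 need not match if the fields degenerate most strongly on $\partial D$. The null hypothesis is infinitely smooth, and the tests use $\alpha$ and $\sigma$. We do not know whether the Darcy lower bounds persist for $\alpha\le1+3d/4$, where quadratic terms may become detectable. Sharp constants and adaptation to $\alpha$ are also left open.

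## Appendix A Deferred proofs

In Sections A.1–A.4, fix $\vartheta\in H_0$ and an open set $D'$ with $D\Subset D'\Subset D_+$, and write $\Lambda=\Lambda_\vartheta$. A family of functions is *smoothly bounded* if its derivatives of each order are bounded uniformly in $\vartheta$, in the scales, and in the base point.

### A.1 Adapted cells

Let $k\ge1$ and $\lambda\ge\lambda_0(k)$. Let $(Z_a)$ be the list consisting of the fields $\lambda^{-|\mathbf j|}F_{\mathbf j}$, $|\mathbf j|\le m$, and the fields $E_i=k^{-1}\partial_i$, $i\le d$. On $D_+$,
$$[Z_a,Z_b]=\sum_ec_{ab}^eZ_e\qquad\text{with smoothly bounded }c_{ab}^e.\tag{A.1}$$
To see this, note first that
$$[Z_a,E_i]=-\sum_l(\partial_iZ_a^l)E_l.\tag{A.2}$$
By the Jacobi identity, the remaining commutators are integer combinations of the fields $\lambda^{-|\mathbf j|}F_{\mathbf j}$ with $|\mathbf j|\le2m$. Those with $|\mathbf j|>m$ are reduced to shorter brackets in the finite type case. In the other case $\lambda^{-|\mathbf j|}\le k^{-1}$, so they are smoothly bounded combinations of the $E_i$.

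Consider the symmetric convex body
$$\mathcal C(x)=\{\xi:|\xi|\le k,\ \Lambda(x,\xi)\le\lambda\},$$
and put
$$v(x)=\frac1{\operatorname{vol}\mathcal C(x)},\qquad e(x)=\max_{\xi\in\mathcal C(x)}\frac{|\xi|}k,$$
$$n_\epsilon(k,\lambda,U)=\operatorname{vol}\{(x,\xi):x\in U,\ \xi\in\mathcal C(x),\ |\xi|\ge\epsilon k\}.$$
Let $\mathcal Q_r=(-r,r)^d$. Apart from part (iii), the next lemma is a version of the scaling theorems of [NSW85, TW03, Str11]. We include a proof in the form needed here.

**Lemma A.1.** *There are constants $r_0>0$ and $C_*\ge1$ with the following property. For each $x\in\overline{D'}$ there is a diffeomorphism $\Phi_x$ from $\mathcal Q_{r_0}$ onto an open subset of $D_+$, with $|\Phi_x(t)-x|\lesssim|t|$, such that:*

- *(i) The pull-backs $\tilde Z_a$ are smoothly bounded, and $d$ of them have determinant at least $1/2$ on $\mathcal Q_{r_0}$.*
- *(ii) $|\det D\Phi_x(t)|\asymp v(\Phi_x(t))\asymp v(x)$.*
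- *(iii) $\max_i|\tilde E_i(t)|\asymp e(\Phi_x(t))\asymp e(x)$.*
- *(iv) Write $B(x,r)=\Phi_x(\mathcal Q_r)$. If $C_*r\le r_0$ and $B(x,r)$ meets $B(y,r)$, then $B(y,r)\subseteq B(x,C_*r)$.*

We call the sets $B(x,r)$ *cells*.

*Proof.* We decrease $r_0$ finitely many times during the proof.

**Step 1.** Let $\mathsf m_I$ be the determinants of the $d$-tuples of fields in the list. Order the list so that $\mathsf m_0=\det(Z_1,\dots,Z_d)$ has the largest modulus at $x$. It is nonzero because the $E_i$ span $\mathbb R^d$. Put
$$\Phi(t)=e^{t_1Z_1}\circ\dots\circ e^{t_dZ_d}(x).$$
This map is smoothly bounded, and for small $r_0$ all the flows stay in $D_+$.

By (A.1), for fixed $y$ the vectors $((e^{sZ_a})^*Z_b)(y)$ solve a linear system of differential equations in $s$ with smoothly bounded coefficients. The push-forward of $Z_b$ under a short flow is therefore a smoothly bounded combination of the $Z_e$. Since $\partial_{t_i}\Phi$ is the push-forward of $Z_i$ under the $i-1$ outermost flows,
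$$\partial_{t_i}\Phi=\sum_e\mathsf M_{ie}(t)\,Z_e\circ\Phi,\qquad\mathsf M\text{ smoothly bounded},\quad\mathsf M_{ie}(0)=\delta_{ie}.\tag{A.3}$$

**Step 2.** The derivative $Z_a\mathsf m_I$ equals $(\operatorname{div}Z_a)\mathsf m_I$ plus the determinants in which one column $Z_b$ is replaced by $[Z_a,Z_b]$. By (A.1) and (A.3), the vector $(\mathsf m_I(\Phi(t))/\mathsf m_0(x))_I$ thus solves a linear first-order system with smoothly bounded coefficients. Its entries have modulus at most one at $t=0$. Hence it is smoothly bounded, and $\mathsf m_0(\Phi(t))/\mathsf m_0(x)\in[1/2,2]$ for small $r_0$.

By Cramer's rule, each $Z_a\circ\Phi$ is a smoothly bounded combination of $Z_1\circ\Phi,\dots,Z_d\circ\Phi$. So (A.3) becomes $\partial_{t_i}\Phi=\sum_{l\le d}\mathsf N_{il}(t)Z_l\circ\Phi$, with $\mathsf N$ smoothly bounded and $\mathsf N(0)=\mathrm{Id}$. For small $r_0$, it follows that $\Phi$ is a local diffeomorphism, that (i) holds, and that $|\det D\Phi|\asymp|\mathsf m_0(x)|$.

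**Step 3.** To prove injectivity we use the absence of short periodic orbits [Yor69]. Suppose that $\Phi(t)=\Phi(t')$ with $t,t'\in\mathcal Q_r$ and $r$ small. By (i) and the inverse function theorem, $t'=\exp(\sum_{i\le d}s_i\tilde Z_i)(t)$ for some $s$ with $|s|\lesssim r$. The image of this trajectory is a closed orbit $c:[0,1]\to D_+$ of the field $\sum_is_iZ_i$.

Since $\int_0^1\dot c=0$, we have $\sup|\dot c|\le\sup|\ddot c|\lesssim r\sup|\dot c|$. For small $r$ this forces $\dot c=0$. The fields $Z_1,\dots,Z_d$ are independent at $\Phi(t)$, so $s=0$ and $t=t'$.

**Step 4.** We have $\xi\cdot Z_a(\Phi(t))=(D\Phi(t)^\top\xi)\cdot\tilde Z_a(t)$. By (i), the set $D\Phi(t)^\top\mathcal C(\Phi(t))$ lies between two centred balls of fixed radii. This gives (ii). Applied to $\xi\cdot E_i=\xi_i/k$, it also gives the first comparison in (iii). Pulling back (A.2) and using (i) gives $\max_i|\nabla\tilde E_i|\lesssim\max_i|\tilde E_i|$ pointwise. Gronwall's inequality yields the second comparison.

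For (iv), every point of $B(y,r)$ is reached from $x$ along at most $3d$ integral curves of the fields $\pm Z_a$, each of duration less than $r$. By (i), this path lifts under $\Phi_x$ to a path in $\mathcal Q_{C_*r}$. ∎

### A.2 A Poincaré inequality on a subspace

We use the subelliptic estimate of Hörmander and Kohn [Hör67, Koh73] in the following form. Let finitely many real vector fields $\mathsf Y_j$ be smoothly bounded on a cube $\mathcal Q$, and suppose that $d$ of their brackets of length at most $m$ have determinant at least $1/2$ there. Then, for fixed $\chi_1\in C_c^\infty(\mathcal Q)$,
$$\|\chi_1u\|_{H^{2^{-m}}}\lesssim\|u\|_{L^2(\mathcal Q)}+\sum_j\|\mathsf Y_ju\|_{L^2(\mathcal Q)}.\tag{A.4}$$
The constant is uniform over such families. Indeed, Kohn's proof iterates the inequality
$$\|[\mathsf Y,\mathsf Y']u\|_{H^{s/2-1}}\lesssim\|\mathsf Yu\|+\|\mathsf Y'u\|_{H^{s-1}}+\|u\|,\qquad0<s\le1,$$
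for compactly supported $u$, and the constant in this inequality involves only finitely many derivatives of the coefficients.

The next lemma counts only those cells that can carry frequencies of order $k$. This restriction is needed to obtain the correct exponents.

**Lemma A.2.** *For every $\mu>0$ there are $\epsilon,C>0$ such that the following holds for all $k\ge1$ and $\lambda\ge\lambda_0(k)$. On a subspace of $C_c^\infty(D',W)$ of codimension at most $Cn_\epsilon(k,\lambda,D_+)$,*
$$\|u\|\le\mu\big(\lambda^{-1}\|Fu\|+k^{-1}\|\nabla u\|+k\|u\|_{H^{-1}}\big).$$

*Proof.* It suffices to prove the inequality for small $\mu$ and with a constant multiple of $\mu$ on the right. In this proof, the constants in $\lesssim$ do not depend on $\mu$.

**Step 1: localisation.** Let $r=r_0/(4C_*)$. Choose a maximal family of pairwise disjoint cells $B(x_n,r/C_*)$ with $x_n\in\overline{D'}$. It is finite because $v\gtrsim k^{-d}$. By Lemma A.1(iv), the cells $B_n=B(x_n,r)$ cover $\overline{D'}$. By parts (ii) and (iv) and a comparison of volumes, the cells $B(x_n,4r)$ have bounded overlap. Put
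$$\mathcal E_n=\int_{B(x_n,4r)}\big(|u|^2+\lambda^{-2}|Fu|^2+k^{-2}|\nabla u|^2\big).$$

Fix $\chi_1\in C_c^\infty(\mathcal Q_{4r})$ equal to one on $\mathcal Q_{2r}$, and let $u_n=\chi_1\cdot(u\circ\Phi_{x_n})$. Applying (A.4) to the pull-backs of $\lambda^{-1}F_j$ and $E_i$ gives $v(x_n)\|u_n\|_{H^{2^{-m}}}^2\lesssim\mathcal E_n$. Truncate the Fourier series of $u_n$ on $\mathcal Q_{4r}$ at a level depending only on $\mu$. This gives $u_n=u_n^\flat+u_n^\sharp$ with
$$v(x_n)\|u_n^\sharp\|^2\le\mu^2\mathcal E_n,\qquad v(x_n)\|\nabla u_n^\flat\|_\infty^2\le C_\mu\mathcal E_n.\tag{A.5}$$
Call $n$ *active* if $e(x_n)\ge\epsilon_1$, where $\epsilon_1>0$ will be chosen small in terms of $\mu$.

**Step 2: active cells.** For each active $n$, impose the linear conditions $u_n^\flat=0$. Their number per cell depends only on $\mu$, and they imply $\int_{B_n}|u|^2\lesssim\mu^2\mathcal E_n$.

To count the active cells, let $\xi_0$ be a point of largest norm in $\mathcal C(y)$. The set $\frac34\xi_0+\frac14\mathcal C(y)$ lies in $\mathcal C(y)\cap\{|\xi|\ge e(y)k/2\}$ and has volume $4^{-d}/v(y)$. By Lemma A.1(ii) and (iii), each of the disjoint cells $B(x_n,r/C_*)$ with active $n$ therefore contributes at least a fixed amount to $n_\epsilon(k,\lambda,D_+)$, where $\epsilon$ is a small multiple of $\epsilon_1$. This gives the bound on the codimension.

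**Step 3: inactive cells.** Let $n$ be inactive and $|z|\le1/\mu$. Translation by $z/k$ is the time-one flow of $\sum_iz_iE_i$. By Lemma A.1(iii), the pull-back of this field has size $\lesssim\epsilon_1/\mu$. For small $\epsilon_1$, the translation thus maps $\Phi_{x_n}(t)$, $t\in\mathcal Q_r$, to a point $\Phi_{x_n}(t')$ with $t'\in\mathcal Q_{2r}$ and $|t-t'|\lesssim\epsilon_1/\mu$.

We bound the increment of $u_n^\flat$ by its gradient, and the two terms involving $u_n^\sharp$ by the translation invariance of Lebesgue measure. By (A.5), for small $\epsilon_1$,
$$\int_{B_n}|u(y+z/k)-u(y)|^2\,dy\lesssim\big(\mu^2+C_\mu\epsilon_1^2\mu^{-2}\big)\mathcal E_n\lesssim\mu^2\mathcal E_n.$$
Let $\bar u$ be the convolution of $u$ with a fixed smooth mollifier scaled to radius $1/(\mu k)$. Averaging over $z$ gives $\int_{B_n}|u-\bar u|^2\lesssim\mu^2\mathcal E_n$.

By Plancherel's theorem, $\|\bar u\|\lesssim(1+\mu k)\|u\|_{H^{-1}}$. Every $\mathcal C(x)$ contains a ball of fixed radius, so $e\gtrsim1/k$. For small $\epsilon_1$, the existence of an inactive cell therefore forces $\mu k\ge1$, and then $\|\bar u\|\lesssim\mu k\|u\|_{H^{-1}}$.

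**Step 4.** Summing over all cells gives
$$\|u\|^2\lesssim\mu^2\big(\|u\|^2+\lambda^{-2}\|Fu\|^2+k^{-2}\|\nabla u\|^2+k^2\|u\|_{H^{-1}}^2\big).$$
For small $\mu$, the first term on the right is absorbed. ∎

### A.3 Proof of Proposition 4.4

Regard $\mathcal X$ as a subset of a large flat torus. Fix $\chi\in C_c^\infty(D')$ equal to one near $\overline D$, and define the first-order operator
$$\tilde Tg=\big(T(\chi g),\ (1-\chi)g,\ \nabla((1-\chi)g)\big).$$
By Assumption 4.1(i), there is a constant $C_0$ such that
$$\|g\|+\|F(\chi g)\|+\|(1-\chi)g\|_{H^1}\le C_0\|\tilde Tg\|\tag{A.6}$$
for all smooth $g$ on the torus. If $h$ is supported in $\overline D$, then $\tilde Th=(Th,0,0)$.

**Step 1: a frequency decomposition with small commutators.** The commutators of $\tilde T$ with a dyadic decomposition are bounded but need not be small. We use wider frequency bands, in the manner of the IMS localisation formula [CFKS87].

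Take $\phi\in C_c^\infty(-1,1)$ with $\sum_{l\in\mathbb Z}\phi(t-l)^2=1$, and let $B\ge2$. For $l\ge0$, let $\phi_l$ be the Fourier multiplier with symbol
$$\phi_l(\xi)=\phi\Big(\frac{\log\langle\xi\rangle}{\log B}-l\Big),\qquad\langle\xi\rangle=(1+|\xi|^2)^{1/2}.$$
Then $\sum_{l\ge0}\|\phi_lg\|^2=\|g\|^2$. By Peetre's inequality,
$$\Big(\sum_l|\phi_l(\xi)-\phi_l(\xi')|^2\Big)^{1/2}\le\frac C{\log B}\,\frac{|\xi-\xi'|}{\min(\langle\xi\rangle,\langle\xi'\rangle)}\le\frac{C'}{\log B}\,\frac{\langle\xi-\xi'\rangle^2}{\langle\xi'\rangle}.$$
For a term $a\partial_i$ or $a$ of $\tilde T$, the $\ell^2$-valued commutator with $(\phi_l)_l$ therefore has a Fourier kernel bounded by $C'(\log B)^{-1}|\hat a(\xi-\xi')|\langle\xi-\xi'\rangle^2$. By Young's inequality, we can fix $B$ so large that
$$\Big(\sum_l\|[\tilde T,\phi_l]g\|^2\Big)^{1/2}\le\frac{\|g\|}{2C_0}.\tag{A.7}$$
From now on, constants may depend on $B$.

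**Step 2: singular values in one band.** Let $k=B^l$, and let $\mathcal T_l$ be the space of $W$-valued trigonometric polynomials with frequencies in $\{k/B\le\langle\xi\rangle\le Bk\}$. Its dimension is $\lesssim k^d$. For $g\in\mathcal T_l$,
$$k^{-1}\|\nabla(\chi g)\|+k\|\chi g\|_{H^{-1}}\lesssim\|g\|,$$
$$\|(1-\chi)g\|^2\le\|(1-\chi)g\|_{H^1}\|(1-\chi)g\|_{H^{-1}}\lesssim k^{-1}\|\tilde Tg\|\,\|g\|.$$
Let $\lambda_0(k)\le\lambda\le k$, and apply Lemma A.2 to $\chi g$ with a sufficiently small fixed $\mu$. Together with (A.6) and the two displays above, it gives $\|g\|\le C_1\lambda^{-1}\|\tilde Tg\|$ on a subspace of $\mathcal T_l$ of codimension $\lesssim n_\epsilon(k,\lambda,D_+)$.

Let $s_i$ be the singular values of $\tilde T|_{\mathcal T_l}$. By the min-max principle, at most $Cn_\epsilon(k,\lambda,D_+)$ of them are smaller than $\lambda/C_1$. By (A.6), none is smaller than $1/C_0$. Summing over $\lambda\in\{\lambda_0(k),2\lambda_0(k),4\lambda_0(k),\dots\}$ with $\lambda\le k$ yields
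$$\begin{aligned}\sum_is_i^{-4}&\lesssim\lambda_0(k)^4\sum_\lambda\lambda^{-4}n_\epsilon(k,\lambda,D_+)+k^{d-4}\\&\lesssim\lambda_0(k)^4\int_{D_+}\int_{\epsilon k\le|\xi|\le k}\Lambda^{-4}\,d\xi\,dx+k^{d-4}\\&\lesssim\lambda_0(k)^4k^{-4\kappa}I_{D_+}(k).\end{aligned}\tag{A.8}$$
The last step uses $\Lambda\lesssim k$ on $\{|\xi|\le k\}$ to absorb $k^{d-4}$.

**Step 3: the operator.** Let $R_l:L^2\to\mathcal T_l$ be the Moore–Penrose inverse of $\tilde T|_{\mathcal T_l}$. Then $\|R_l\|\le C_0$ and $\|R_l^*R_l\|_{\mathrm{HS}}^2=\sum_is_i^{-4}$. Let $l_*$ be the least integer with $B^{l_*}\ge K$, and define
$$Rg=\big(R_l\phi_l(g,0,0)\big)_{0\le l\le l_*},$$
with values in the orthogonal direct sum of the spaces $\mathcal T_l$. Clearly $\|R\|\le C_0$. For $h$ supported in $\overline D$,
$$\phi_lh=R_l\tilde T\phi_lh=R_l\phi_l(Th,0,0)+R_l[\tilde T,\phi_l]h.$$
The bands with $l>l_*$ contain only frequencies with $\langle\xi\rangle\ge K$. By (A.7),
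$$\|h\|\le\|RTh\|+\tfrac12\|h\|+CK^{-\alpha}\|h\|_{H^\alpha},$$
which is the first claim.

Finally, $\|\phi_lL\|\lesssim B^{l\kappa}$ as an operator on $L^2$, and $Q^*Q$ is the sum of the contributions of the bands. By (A.8) and the geometric growth in (4.2),
$$\|Q^*Q\|_{\mathrm{HS}}\lesssim\sum_{l\le l_*}B^{2l\kappa}\|R_l^*R_l\|_{\mathrm{HS}}\lesssim\lambda_0(K)^2\sum_{l\le l_*}I_{D_+}(B^l)^{1/2}\lesssim\lambda_0(K)^2I_{D_+}(K)^{1/2}.\qquad∎$$

### A.4 Proof of Proposition 4.5

Take $k=K$ and write $\lambda_0=\lambda_0(K)$. Let $\lambda$ run through $\lambda_0,2\lambda_0,4\lambda_0,\dots$, up to the first value that is at least the supremum of $\Lambda$ on $D_-\times\{|\xi|\le K\}$.

**Step 1: counting cells.** Fix $r\le r_0/C_*$ so small that $B(x,r)\subset D$ for all $x\in D_-$. For each $\lambda$, choose a maximal family of pairwise disjoint cells $B(x_n,r)$ with centres in $\{x\in D_-:e(x)\ge1/2\}$. Let $\nu_\lambda$ be their number.

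The cells $B(x_n,C_*r)$ cover this set, and the integral of $1/v$ over each of them is bounded. Hence $\nu_\lambda\gtrsim n_{1/2}(K,\lambda,D_-)$. For each $(x,\xi)$, the least listed $\lambda\ge\Lambda(x,\xi)$ is at most $2\lambda_0\Lambda(x,\xi)$. With (4.2), this gives
$$\Sigma:=\sum_\lambda\lambda^{-4}\nu_\lambda\gtrsim\lambda_0^{-4}\int_{D_-}\int_{K/2\le|\xi|\le K}\Lambda^{-4}\,d\xi\,dx\gtrsim\lambda_0^{-4}K^{-4\kappa}I_{\vartheta,D_-}(K).\tag{A.9}$$

**Step 2: one function per cell.** Fix a nonzero radial function $\psi\in C_c^\infty(\mathcal Q_r)$. Let $\psi_{\lambda,n}$ be $v(x_n)^{-1/2}\,\psi\circ\Phi_{x_n}^{-1}$ times a fixed unit vector of $W$. By Lemma A.1(i) and (ii), for every integer $s\ge0$,
$$\|\psi_{\lambda,n}\|\asymp1,\qquad\|\psi_{\lambda,n}\|_{H^s}\lesssim K^s,\qquad\|T\psi_{\lambda,n}\|_{H^s}\lesssim\lambda K^s.\tag{A.10}$$

Since $e(x_n)\ge1/2$, Lemma A.1(iii) gives an index $i$ with $|\tilde E_i(0)|\ge c$, where $c>0$ does not depend on $r$. As $\psi$ is radial,
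$$\|\tilde E_i\psi\|\ge(cd^{-1/2}-Cr)\|\nabla\psi\|.$$
For $r$ chosen small enough, it follows that $\|\nabla\psi_{\lambda,n}\|\gtrsim K$.

Put $l=\kappa+1$ and $\varphi_{\lambda,n}=K^{-2l}\Delta^l\psi_{\lambda,n}\in C_c^\infty(D,W)$. From (A.10) and the interpolation inequality $\|\nabla g\|\le\|g\|^{1-1/(2l)}\|\Delta^lg\|^{1/(2l)}$ we obtain
$$\|\varphi_{\lambda,n}\|\asymp1,\qquad\|\varphi_{\lambda,n}\|_{H^\alpha}\lesssim K^\alpha,\qquad\|\varphi_{\lambda,n}\|_{H^{-1}}\lesssim K^{-1}.\tag{A.11}$$

For fixed $\lambda$, let $g=\sum_nc_n\psi_{\lambda,n}$ with $\sum_nc_n^2=1$. The supports are disjoint, so $g$ satisfies the upper bounds in (A.10). The commutator $[T,\Delta^l]$ has order at most $2l$. By Assumption 4.1(ii),
$$\Big\|A\sum_nc_n\varphi_{\lambda,n}\Big\|\lesssim K^{-2l}\big(\|Tg\|_{H^{2l-\kappa}}+\|g\|_{H^{2l-\kappa}}\big)\lesssim\lambda K^{-\kappa}.\tag{A.12}$$

**Step 3: the prior.** With independent standard normal variables $z_{\lambda,n}$, let
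$$\zeta_K=\Sigma^{-1/2}\sum_\lambda\lambda^{-2}\sum_nz_{\lambda,n}\varphi_{\lambda,n}.$$
The three moment bounds follow from (A.11) and independence.

Write $\operatorname{Cov}(A\zeta_K)=\sum_\lambda\mathsf S_\lambda$. Each $\mathsf S_\lambda$ is positive semidefinite and has rank at most $\nu_\lambda$. By (A.12), its norm is $\lesssim\Sigma^{-1}\lambda^{-2}K^{-2\kappa}$. Therefore
$$\|\operatorname{Cov}(A\zeta_K)\|_{\mathrm{HS}}^2\le2\sum_{\lambda\le\lambda'}\operatorname{tr}(\mathsf S_\lambda)\,\|\mathsf S_{\lambda'}\|\lesssim\Sigma^{-2}K^{-4\kappa}\sum_\lambda\nu_\lambda\lambda^{-4}=\frac{K^{-4\kappa}}\Sigma.$$
By (A.9), the right-hand side is $\lesssim\lambda_0^4/I_{\vartheta,D_-}(K)$. ∎

### A.5 Proof that regular experiments are generic

The potentials depend continuously on the sources in $C^\infty$. Conditions (a) and (b) are open by compactness. Given (b), condition (c) is also open: an empty zero set stays empty, and a zero with $x\in D$ persists by the implicit function theorem.

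For density, fix $\chi_0\in C_c^\infty(\mathcal X)$ equal to one on a neighbourhood $U$ of $\overline D$. Replace $u_j$ by $u_j+\chi_0\pi_j$, where the $\pi_j$ are small polynomials of degree at most $2d$. This leaves the boundary values unchanged and changes the sources by a small amount in $C^\infty$. We apply the parametric transversality theorem over $U$, with parameter $\pi=(\pi_j)_j$.

The map $(x,\pi)\mapsto(\nabla u_1,\nabla u_2)(x)\in\mathbb R^{2d}$ is a submersion. For almost every $\pi$, the two gradients therefore have no common zero in $U$. It suffices to work on the open set where $y=\nabla u_1(x)\ne0$, since the case $\nabla u_2(x)\ne0$ is symmetric.

On this set, $\operatorname{ad}_{F_1}^lF_2(x)$ equals $D^{l+1}u_2(x)(y,\dots,y,\cdot)$ plus terms that involve derivatives of $u_2$ of order at most $l$. The leading term can be given any value in $\mathbb R^d$ by varying $D^{l+1}u_2(x)$. Hence the $d\times2d$ matrix with columns $\operatorname{ad}_{F_1}^lF_2(x)$, $0\le l<2d$, depends submersively on $\pi_2$. The matrices of rank less than $d$ form finitely many manifolds of codimension at least $d+1$. They are avoided for almost every $\pi$, which gives (a).

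Varying the first derivatives of the $u_j$ changes $\mathsf p$ freely. Varying $D^2u_2(x)$ changes $\mathsf q$ freely and leaves $\mathsf p$ fixed. So $\mathsf p$ and $(\mathsf p,\mathsf q)$ depend submersively on $\pi$, and (b) holds for almost every $\pi$.

It remains to arrange (c), which holds trivially if $\mathcal Z_1$ is empty. Otherwise take $(x,\omega)\in\mathcal Z_2$, or $(x,\omega)\in\mathcal Z_1$ if $\mathcal Z_2$ is empty. Choose $x'\in D$ close to $x$, and replace $u_j$ by $u_j+\chi_0\,(u_j(\cdot+x-x')-u_j)$. The zero moves to $(x',\omega)$, while (a), (b), and the emptiness of an empty $\mathcal Z_2$ are preserved. This gives (c) and completes the proof of Theorem 5.4. ∎
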